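# ASCENDING AND DESCENDING CONDITIONAL INDEPENDENCE: ONE SHORT PROOF FOR BOTH

Claude

*Autonomous unpublished manuscript*

Keywords: Conditional independence, Stable independence, Connected sets, Entropy, Semigraphoids

## ABSTRACT

Matúš (1992) characterized by finitely many axioms the ascending and the descending conditional independence relations of finitely many random variables with finite ranges, in both local and global form. We give a short proof of the whole theorem. After a relabelling of triples the ascending and descending axioms coincide. In the representation we write down, conditional mutual information counts connected sets of the given relation. The only outside facts used are textbook properties of entropy.

## 1 INTRODUCTION

Throughout, $N$ is a finite set. Unions are written by juxtaposition, singletons without braces, and $\subset$ allows equality. Let $\mathcal T(N)$ consist of the triples $(I,J|K)$ of pairwise disjoint subsets of $N$, with $(I,J|K)$ and $(J,I|K)$ identified. Let $\mathcal R(N)$ consist of the triples in which $I$ and $J$ are singletons. A *global* relation is a subset of $\mathcal T(N)$ and a *local* relation is a subset of $\mathcal R(N)$. We put $\operatorname{loc}\mathcal M=\mathcal M\cap\mathcal R(N)$.

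For random variables $\xi=(\xi_i)_{i\in N}$ with finite ranges, $\mathcal M_\xi$ denotes the set of triples $(I,J|K)$ such that $\xi_I=(\xi_i)_{i\in I}$ and $\xi_J$ are conditionally independent given $\xi_K$.

**Definition 1.** *The p–representable global relations are those of the form $\mathcal M_\xi$. The p–representable local relations are those of the form $\operatorname{loc}\mathcal M_\xi$.*

In the following axioms the letters range over pairwise disjoint sets:

$$(\emptyset,J|K)\in\mathcal M, \tag{CI 0}$$

$$(I,J|KL),\ (I,K|L)\in\mathcal M\iff (I,JK|L)\in\mathcal M, \tag{CI 1}$$

$$\triangle(I,J;K,L|M)\subset\mathcal M\iff\triangle(K,L;I,J|M)\subset\mathcal M, \tag{CI 2}$$

where $\triangle(I,J;K,L|M)=\{(K,L|IJM),\ (K,L|M),\ (I,J|KM),\ (I,J|LM)\}$. The first two are the semigraphoid axioms (Dawid (1979), Pearl (1988)), and the third is due to Studený (1989). A local or global relation is *ascending* if its triples stay in it when the conditioning set is enlarged. It is *descending* if they stay in it when the conditioning set is reduced.

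Matúš (1992, Theorem 5) proved that the ascending and the descending p–representable relations are exactly the *ACI*– and *DCI*–relations defined in section 2. His argument passes through a Galois connection, linear matroids and their duals, and a local description of arbitrary semigraphoids. Niepert, Van Gucht and Gyssens (2008, 2010) returned to the global ascending case, under the name of stable independence and with a different list of rules. They use Möbius inversion and a completeness theorem for saturated statements (see Geiger, Pearl (1993)).

Our purpose is to prove all four cases, in both directions, without these tools. We keep Matúš's connected sets, his extremal choice and his elementary distributions. The contribution is a shorter route from them to the theorem. Section 2 merges the ascending and descending cases, sections 3 and 4 construct the representation, and section 5 completes the proof. Section 6 compares it with the earlier ones.

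## 2 *ACI*– AND *DCI*–RELATIONS

**Definition 2** (Matúš (1992)). *A global ACI–relation (DCI–relation) is an ascending (descending) global relation satisfying (CI 0)–(CI 2). A local ACI–relation is an ascending local relation $\mathcal K$ satisfying*

$$(i,j|kL),\ (i,k|L)\in\mathcal K\implies(i,j|L)\in\mathcal K, \tag{a1}$$

$$(i,j|kL),\ (i,j|\ell L),\ (k,\ell|L)\in\mathcal K\implies(i,j|L)\in\mathcal K. \tag{a2}$$

*A local DCI–relation is a descending local relation $\mathcal K$ satisfying*

$$(i,j|kL),\ (i,k|L)\in\mathcal K\implies(i,k|jL)\in\mathcal K, \tag{d1}$$

$$(i,j|kL),\ (i,j|\ell L),\ (k,\ell|ijL)\in\mathcal K\implies(i,j|k\ell L)\in\mathcal K. \tag{d2}$$

*Here $i,j,k,\ell$ are distinct and lie outside $L$.*

Fix one of the two cases. For disjoint subsets $I,J$ of a set $U\subset N$ write

$$[I,J;U]=\begin{cases}(I,J\,|\,N-U)&\text{in the ascending case,}\\ (I,J\,|\,U-IJ)&\text{in the descending case.}\end{cases}$$

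Every triple has exactly one such name, up to the order of $I$ and $J$. It may be read as "$I$ and $J$ are separated inside $U$". The defining property of either case becomes

$$[I,J;U]\in\mathcal M,\quad IJ\subset V\subset U\implies[I,J;V]\in\mathcal M. \tag{m}$$

The remaining local axioms become, again in either case,

$$[i,k;U],\ [i,j;U-k]\in\mathcal K\implies[i,j;U]\in\mathcal K, \tag{r1}$$

$$[k,\ell;U],\ [i,j;U-k],\ [i,j;U-\ell]\in\mathcal K\implies[i,j;U]\in\mathcal K. \tag{r2}$$

To check this, put $U=N-L$ in (a1) and (a2). In (d1) exchange $j$ with $k$ and put $U=ijkL$, and in (d2) put $U=ijk\ell L$.

These two rules form a single one. For any two-element subsets $ij$ and $k\ell$ of $U$, which may now overlap,

$$[k,\ell;U]\in\mathcal K,\quad [i,j;U-s]\in\mathcal K\ \text{ for all } s\in k\ell-ij\implies[i,j;U]\in\mathcal K. \tag{r}$$

Indeed, (r) is (r2) for disjoint pairs, (r1) for pairs with one common element, and a tautology for equal pairs. So in both cases the local axioms are (m) and (r).

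## 3 CONNECTED SETS

**Definition 3.** *A set $E\subset N$ is connected in a local relation $\mathcal K$ if $\mathcal K$ contains no triple $[k,\ell;E]$. The family of connected sets is denoted by $\mathcal C(\mathcal K)$. For any family $\mathcal V$ of subsets of $N$, let $\langle\mathcal V\rangle$ be the global relation consisting of the triples $[I,J;U]$ such that no member of $\mathcal V$ contained in $U$ meets both $I$ and $J$.*

Every relation $\langle\mathcal V\rangle$ satisfies (m), directly from the definition.

**Lemma 1.** *If a local relation $\mathcal K$ satisfies (m) and (r), then $\mathcal K=\operatorname{loc}\langle\mathcal C(\mathcal K)\rangle$.*

Proof: We must show that $[i,j;U]\notin\mathcal K$ exactly when there is a connected $E$ with $ij\subset E\subset U$. Given such an $E$, we have $[i,j;E]\notin\mathcal K$, and so $[i,j;U]\notin\mathcal K$ by (m).

Conversely, let $[i,j;U]\notin\mathcal K$. Take a minimal $E$ with $ij\subset E\subset U$ and $[i,j;E]\notin\mathcal K$. Then $[i,j;E-s]\in\mathcal K$ for every $s\in E-ij$. By (r), any triple $[k,\ell;E]$ in $\mathcal K$ would force $[i,j;E]\in\mathcal K$. Hence $E$ is connected. □

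## 4 P–REPRESENTATIONS

Let $h(S)$ be the Shannon entropy of $\xi_S$ in bits. We use three standard facts (Cover, Thomas (2006), Ch. 2). A uniform distribution on $2^d$ points has entropy $d$. Entropies of independent random variables add. The conditional mutual information

$$\delta(I,J|K)=h(IK)+h(JK)-h(K)-h(IJK)$$

is nonnegative, and it vanishes exactly when $(I,J|K)\in\mathcal M_\xi$.

Put $g(U)=h(N-U)$ in the ascending case and $g(U)=h(U)$ in the descending case. In both,

$$\delta[I,J;U]=g(U-I)+g(U-J)-g(U)-g(U-IJ). \tag{1}$$

**Lemma 2.** *For every family $\mathcal V$ of subsets of $N$, the relation $\langle\mathcal V\rangle$ is p–representable.*

Proof: Independently for each nonempty $E\in\mathcal V$, choose a random vector $x^E\in\{0,1\}^E$. In the ascending case it is uniform on the two constant vectors. In the descending case it is uniform on the vectors with an even number of ones. Let $\xi_i=(x^E_i)_{E\ni i}$.

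Write $\chi_E(U)=1$ if $E\subset U$, and $\chi_E(U)=0$ otherwise. Any nonempty set of coordinates of the constant vector carries one bit. Any proper subset of the coordinates of the even vector consists of independent fair bits, while the whole vector has entropy $|E|-1$. Thus $x^E$ contributes to $g(U)$ the amount

$$1-\chi_E(U)\quad\text{(ascending case)},\qquad |E\cap U|-\chi_E(U)\quad\text{(descending case)}.$$

The terms $1$ and $|E\cap U|$ cancel in (1), so the contribution of $x^E$ to $\delta[I,J;U]$ is

$$\chi_E(U)-\chi_E(U-I)-\chi_E(U-J)+\chi_E(U-IJ).$$

This equals $1$ if $E$ lies in $U$ and meets both $I$ and $J$, and it equals $0$ otherwise. Therefore

$$\delta[I,J;U]=\#\{E\in\mathcal V:\ E\subset U,\ E\cap I\neq\emptyset,\ E\cap J\neq\emptyset\}, \tag{2}$$

and $\mathcal M_\xi=\langle\mathcal V\rangle$. □

The next lemma is known (see Studený (1989)). We include the calculation for completeness.

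**Lemma 3.** *Every relation $\mathcal M_\xi$ satisfies (CI 0)–(CI 2).*

Proof: We have $\delta(\emptyset,J|K)=0$ and $\delta(I,J|KL)+\delta(I,K|L)=\delta(I,JK|L)$. The sum of $\delta$ over the four triples listed in $\triangle(I,J;K,L|M)$ is

$$h(IKM)+h(ILM)+h(JKM)+h(JLM)-h(IJM)-h(KLM)-h(M)-h(IJKLM),$$

which does not change when $(I,J)$ is exchanged with $(K,L)$. Since $\delta\geq0$, these three identities give the three axioms. □

## 5 GLOBAL RELATIONS AND THE THEOREM

In the bracket notation (CI 1) reads

$$[I,J;U-K],\ [I,K;U]\in\mathcal M\iff[I,JK;U]\in\mathcal M. \tag{3}$$

In the ascending case put $U=N-L$. In the descending case exchange $J$ with $K$ and put $U=IJKL$. Likewise, with $U=N-M$ or $U=IJKLM$ respectively,

$$\triangle(I,J;K,L|M)=\{[K,L;U],\ [K,L;U-IJ],\ [I,J;U-K],\ [I,J;U-L]\}. \tag{4}$$

**Lemma 4.** *Let a global relation $\mathcal M$ satisfy (CI 0)–(CI 2).*

*(a) If $\operatorname{loc}\mathcal M$ satisfies (m), then it satisfies (r).*

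*(b) If $\mathcal M$ satisfies (m), then $[I,J;U]\in\mathcal M$ if and only if $[i,j;U]\in\mathcal M$ for all $i\in I$, $j\in J$.*

Proof: Applying (3) as written and with $J,K$ exchanged gives

$$[I,JK;U]\in\mathcal M\implies[I,J;U],\ [I,K;U]\in\mathcal M. \tag{5}$$

(a) The premises of (r1) give $[i,jk;U]\in\mathcal M$ by (3), and then $[i,j;U]\in\mathcal M$ by (5). To the premises of (r2), property (m) adds $[k,\ell;U-ij]\in\mathcal M$. These four triples form the set (4) with $i,j,k,\ell$ in place of $I,J,K,L$. By (CI 2), $\mathcal M$ also contains the set with the two pairs exchanged, and $[i,j;U]$ is a member of it.

(b) By (m), $[I,J;U]\in\mathcal M$ implies $[I,J;U-K]\in\mathcal M$. Hence (3) turns (5) into an equivalence. Use it to split $J$, and then $I$, into singletons. If $I$ or $J$ is empty, apply (CI 0). □

**Theorem** (Matúš (1992)). *For a local or global relation on a finite set $N$, the following are equivalent.*

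*(i) It is an ACI–relation (DCI–relation).*

*(ii) For some family $\mathcal V$ of subsets of $N$, it equals $\operatorname{loc}\langle\mathcal V\rangle$ if it is local, and $\langle\mathcal V\rangle$ if it is global, the brackets being those of the ascending (descending) case.*

*(iii) It is ascending (descending) and p–representable.*

Proof: (i) ⇒ (ii). For local relations this is Lemma 1. If $\mathcal M$ is global, Lemma 4(a) and Lemma 1 show that $\mathcal M$ has the same local part as $\langle\mathcal V\rangle$, where $\mathcal V=\mathcal C(\operatorname{loc}\mathcal M)$. Both relations are recovered from their local parts by the criterion of Lemma 4(b), which holds for $\langle\mathcal V\rangle$ by definition. So they are equal.

(ii) ⇒ (iii). The relation $\langle\mathcal V\rangle$ satisfies (m), and it is p–representable by Lemma 2. Both properties pass to its local part.

(iii) ⇒ (i). For a global relation $\mathcal M_\xi$ this is Lemma 3. For a local relation $\operatorname{loc}\mathcal M_\xi$, apply Lemma 3 and then Lemma 4(a). □

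## 6 REMARKS

The equivalence of (i) and (iii) is Theorem 5 of Matúš (1992), and it contains his Theorems 3 and 4. His Theorem 1, which we did not use, now follows as well. Say that $\mathcal V$ *covers* a set $M\subset N$ if any two distinct elements of $M$ lie in a common member of $\mathcal V$ contained in $M$. The $C^w$–families of that paper are the families which contain every set they cover.

**Corollary.** *The maps $\mathcal K\mapsto\mathcal C(\mathcal K)$ and $\mathcal V\mapsto\operatorname{loc}\langle\mathcal V\rangle$ are mutually inverse, inclusion-reversing bijections between the local ACI–relations (DCI–relations) and the $C^w$–families on $N$.*

Proof: Both maps reverse inclusion, and the Theorem shows that $\operatorname{loc}\langle\mathcal V\rangle$ always satisfies (i). By Definition 3, $\mathcal C(\operatorname{loc}\langle\mathcal V\rangle)$ consists of the sets covered by $\mathcal V$, and these include the members of $\mathcal V$. So it equals $\mathcal V$ exactly when $\mathcal V$ is a $C^w$–family. If $\mathcal K$ satisfies (i), Lemma 1 gives $\operatorname{loc}\langle\mathcal C(\mathcal K)\rangle=\mathcal K$. In particular, $\mathcal V=\mathcal C(\mathcal K)$ is a $C^w$–family. □

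The ingredients above have the following sources.

- The minimal set in Lemma 1 is the extremal choice in the proof of Theorem 1 of Matúš (1992). It reappears as a downward induction in Theorem 3.8 of Niepert, Van Gucht and Gyssens (2008).
- The bracket notation builds Matúš's duality of triples into their names.
- The vectors $x^E$ realize his rank-one matroids and, up to independent private bits, their duals. He also combines representations by independent products. Parity distributions serve a similar purpose in Geiger, Paz and Pearl (1991), and the ascending system is known in information theory as a hypergraphical source (see Chan (2017)).
- In the ascending case, Lemma 4(b) appears in Matúš (1992, section 6), and rests on the composition property discussed by de Waal and van der Gaag (2004). The sets tested in Definition 3 are then the complements of the members of the semi-lattices of Niepert, Van Gucht and Gyssens.

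The saving over the earlier proofs comes from three places.

1. Connected sets are read directly from the relation, and only the single equality of Lemma 1 is needed. No closure operators or Galois connection have to be computed.
2. The count (2) verifies the representation for local and global triples in both cases at once. It replaces the representation theorem for linear matroids and matroid duality. It also makes Möbius inversion and the theorem on saturated statements unnecessary.
3. Matúš proves that the global extension of a local *ACI*–relation satisfies the global axioms. This takes the inductions of his Proposition 1 and Lemma 1. Here we only restrict from global to local, since the extension $\langle\mathcal V\rangle$ is p–representable and satisfies the axioms for that reason.
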